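# Can two-stage dimension reduction create principal components from noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage dimension reduction (2SDR) compresses a sample of images by multilinear principal component analysis (MPCA) and then applies ordinary PCA to the scores. The second stage treats the scores as a random sample, although the first stage chose them to have large variance in the same data. We ask whether this can create principal components. For $n$ white Gaussian noise images of size $p\times q$ we prove that it cannot, provided that $n/\log n$ is large compared with $p+q$ times the sum of the MPCA ranks. The number of pixels may be much larger than $n$. After division by their mean, the second-stage eigenvalues fall in every permutation-invariant convex region with at least the probability given by classical theory, up to a dilation tending to one and a negligible error. The standard tests of sphericity therefore remain valid. The proof shows that the covariance matrix of the scores is nearly strongly log-concave, and then applies the Gaussian correlation inequality for centered convex sets. The conclusion fails when the images contain a signal and the ranks are over-specified. In fixed dimension we show that the failure is confined to four block means, and for one surplus direction we find the threshold at which spurious components appear.

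***Keywords:*** Gaussian Correlation Inequality, Multilinear PCA, Post-selection Inference, Random Matrix Theory, Rank Selection.

## 1 Introduction

An image-processing step that is tuned to the data can produce structure where none exists. The best-known example in cryogenic electron microscopy (cryo-EM) is "Einstein from noise", in which noise images that are matched to a template and then averaged reproduce the template. Wang et al. [21] and Balanov et al. [4] have analyzed this effect.

Chung et al. [9] introduced 2SDR to denoise cryo-EM images. Its first stage fits row and column subspaces by MPCA, and its second stage selects principal components of the resulting scores. They justify the second stage through the consistency of the first. If the images are noise, or if the MPCA ranks are too large, some of the fitted directions have nothing to converge to. They maximize a nonconcave random function, and the scores are neither independent nor Gaussian. Both cases matter. The first is the null hypothesis in any test for the presence of components. The second can occur when ranks are set by a percentage of explained variance, as in the 3D analysis of [9]. We therefore ask: *can the first stage of 2SDR create components for the second stage to find?*

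Section 1.1 describes 2SDR, and Section 1.2 describes the tests to be applied at its second stage. Sections 1.3 and 1.4 review earlier work and the inequalities that we use. Section 2 answers the question for high-dimensional noise images: MPCA inflates the eigenvalues of the scores, but it does not spread them apart. Section 3 shows how spurious components arise in the presence of a signal. Section 4 discusses extensions and limitations.

### 1.1 MPCA and 2SDR

Let $X_1,\dots,X_n$ be i.i.d. $p\times q$ images, with $n\ge2$, and put $N=n-1$. The MPCA model of Hung et al. [13] is
$$X=M+AUB^\top+\mathcal E,\qquad \mathrm{vec}(\mathcal E)\sim N(0,\sigma^2I_{pq}).\tag{1.1}$$
Here $A$ and $B$ have $p_0^*$ and $q_0^*$ orthonormal columns, and $U$ has mean zero and is independent of $\mathcal E$. We write $P_A=AA^\top$. Given upper ranks $(p_u,q_u)$ and working ranks $p_0\le p_u$, $q_0\le q_u$, the procedure of [9] is as follows.

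- **Fitting.** Find $\hat A_u$ and $\hat B_u$, with $p_u$ and $q_u$ orthonormal columns, that maximize Ye's [22] criterion $\sum_i\|A^\top(X_i-\bar X)B\|_F^2$. Throughout, this means a global maximum.
- **Truncation.** Take the columns of $\hat A_u$ to be ordered eigenvectors of $\sum_i(X_i-\bar X)P_{\hat B_u}(X_i-\bar X)^\top$, and similarly for $\hat B_u$, breaking ties uniformly at random. Keep the first $p_0$ and $q_0$ columns, and form the scores $\hat U_i=\hat A_{p_0}^\top(X_i-\bar X)\hat B_{q_0}$.
- **PCA.** With $k=p_0q_0$, compute the eigenvalues $\hat\kappa_1\ge\dots\ge\hat\kappa_k$ of $S_{\mathrm{vec}(\hat U)}=N^{-1}\sum_i\mathrm{vec}(\hat U_i)\mathrm{vec}(\hat U_i)^\top$.

The choice $(p_0,q_0)=(p_u,q_u)$ gives plain MPCA, and $(p_u,q_u)=(p,q)$ gives the higher-order singular value decomposition. Chung et al. select $(p_0,q_0)$ by the SURE criterion of Tu et al. [20].

### 1.2 Tests of sphericity and rank selection for PCA

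For a $k\times k$ matrix $H$, let $H^\circ=H-k^{-1}\mathrm{tr}(H)I$. Let $\bar\kappa$ be the mean of the $\hat\kappa_j$, and define
$$T=\sqrt N\,\big(S_{\mathrm{vec}(\hat U)}/\bar\kappa-I_k\big).\tag{1.2}$$
A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Its law is $N(0,2I)$ for the trace inner product. Let $G_k$ be the traceless part of a $k\times k$ GOE matrix. For noise images and bases fixed in advance, $T$ converges in law to $G_k$ as $n\to\infty$.

By an *acceptance region* we mean a nonempty closed convex set of traceless symmetric matrices that is invariant under orthogonal conjugation. Averaging over an orbit shows that such a set contains $0$. The tests based on the following statistics all accept on events $\{T\in K\}$ with $K$ of this kind:
$$\frac{\hat\kappa_1}{\bar\kappa},\qquad \frac{\hat\kappa_1+\dots+\hat\kappa_r}{k\bar\kappa},\qquad \sum_j\Big(\frac{\hat\kappa_j}{\bar\kappa}-1\Big)^2,\qquad -\sum_j\log\frac{\hat\kappa_j}{\bar\kappa}.$$
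The event that AIC or BIC selects rank zero also has this form, because a maximized Gaussian log-likelihood is a supremum of affine functions of the sample covariance matrix. Bai et al. [2] and Hung et al. [12] study information criteria in high dimensions, but their results require independent observations.

### 1.3 Inference after selection

Lee et al. [15] obtain the law of one linear Gaussian statistic, conditional on a polyhedral selection event and on the orthogonal part of the data. Taylor et al. [19] and Azaïs et al. [1] treat the maximum of a Gaussian field in a related way, and Choi et al. [8] treat singular values. These methods change the reference distribution to account for selection. Läuter et al. [14] use spherical symmetry to obtain exact tests with data-dependent scores. They condition on the matrix of sums of products, so their method does not apply to its eigenvalues.

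Our problem concerns all the entries of $T$ jointly, and we want to keep the classical reference distribution. We know of no earlier result on the law of $T$ when the first stage is inconsistent. The usual bound that holds uniformly over all bases, as in Candès and Plan [6], gives $\|T\|$ the order $\sqrt{(p+q)(p_0+q_0)}$. Without selection the order is $\sqrt{p_0q_0}$, whatever the image size.

### 1.4 Log-concavity and Gaussian correlation

Brascamp and Lieb [5] and Hargé [11] showed that multiplying a Gaussian density by a log-concave function reduces its spread about the mean. To compare probabilities of sets we use two further results.

- *Prékopa's theorem* [17]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- *The inequality of Nakamura and Tsuji* [16, Theorem 1.1]. Let $\gamma$ be a standard Gaussian measure. If $K_1,K_2$ are convex and $\int_{K_i}x\,d\gamma=0$ for $i=1,2$, then $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$.

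Royen [18] proved the second statement for sets symmetric about the origin. Our sets lack that symmetry, and will be centered because of a group invariance.

## 2 Two-stage dimension reduction of high-dimensional noise images

In this section $U=0$ in (1.1). The complexity of the first stage is measured by
$$d=(p+q)(p_u+q_u).$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ are also absolute.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume that the $\mathrm{vec}(X_i)$ are i.i.d. $N(\mathrm{vec}(M),\sigma^2I_{pq})$ and that*
$$\varepsilon=C\sqrt{d\log n/n}\le1.$$
*Then for all $p_0\le p_u$ and $q_0\le q_u$, and every acceptance region $K$,*
$$\mathrm P(T\in K)\ \ge\ \mathrm P\big((1+\varepsilon)G_k\in K\big)-n^{-d}.\tag{2.1}$$

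For bounded upper ranks, the tests of Section 1.2 therefore keep their asymptotic level, with unchanged critical values, as soon as $(p+q)\log n=o(n)$.

Division by $\bar\kappa$ in (1.2) is essential. Take plain MPCA with fixed ranks, and let $n\to\infty$ and then $p\to\infty$. Fixing $B$ and optimizing only $A$ collects the top $p_0$ eigenvalues of $\sqrt{q_0}$ times a $p\times p$ GOE matrix. Hence
$$\sqrt N(\bar\kappa/\sigma^2-1)\ge(2-o_P(1))\sqrt{p/q_0}.$$
Selection thus moves the eigenvalues by an unbounded number of standard errors. Theorem 1 says that it moves them together.

Section 2.1 treats selection by a linear criterion, and Section 2.2 treats the MPCA fit with finite $n$. Section 2.3 completes the proof.

### 2.1 Selection by a linear criterion

Let a compact group $\mathcal G$ act orthogonally on a Euclidean space $\mathcal X$. Let $\mathcal L(v,\mathcal G)$ be the weak closure of the set of probability laws that have a $\mathcal G$-invariant log-concave density with respect to $N(0,vI)$.

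Let $f$ be continuous on $\mathcal G$. Suppose that its maximizers form a single orbit of a compact group of translations $g\mapsto g'gg''$ that preserve $f$. A draw from the invariant law on this orbit will be called a *uniform maximizer*. The laws with Haar density proportional to $e^{\beta f}$ converge to it as $\beta\to\infty$, because every limit point is invariant and is supported on the orbit.

**Lemma.** *Let the law of $Z$ belong to $\mathcal L(v,\mathcal G)$.*

*(a) The projection of $Z$ on an invariant subspace has its law in $\mathcal L(v,\mathcal G)$.*

*(b) Let $\pi\in\mathcal X$ be fixed by a closed subgroup $\mathcal H$. Suppose that $g\mapsto\langle Z,g\pi\rangle$ almost surely has a uniform maximizer $\hat g$. Then the law of $\hat g^{-1}Z$ is in $\mathcal L(v,\mathcal H)$.*

*(c) If $\mathcal G$ fixes no nonzero vector, then $\mathrm P(Z\in K)\ge N(0,vI)(K)$ for every closed convex $\mathcal G$-invariant set $K$.*

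*Proof.* Part (a) follows from Prékopa's theorem.

For (b), let $\nu$ be the law of $Z$. Given $Z$, draw $g_\beta$ with Haar density proportional to $e^{\beta\langle Z,g\pi\rangle}$. Both $\nu$ and the normalizing constant are $\mathcal G$-invariant. A change of variables therefore shows that $g_\beta^{-1}Z$ has law $e^{-V}\nu$, where
$$V(z)=\log\int_{\mathcal G}e^{\beta\langle z,g\pi-\pi\rangle}\,dg.\tag{2.2}$$
The function $V$ is convex and $\mathcal H$-invariant. Thus $e^{-V}\nu\in\mathcal L(v,\mathcal H)$ when $\nu$ has an invariant log-concave density with respect to $N(0,vI)$. This extends to weak limits, since the conditional law of $g_\beta^{-1}Z$ is continuous in $Z$. Now let $\beta\to\infty$.

For (c), take $v=1$. Since $K$ is closed, it suffices to treat a law with an invariant log-concave density $w$. Consider the convex sets
$$K\times\mathbb R^j\qquad\text{and}\qquad\{(x,y)\in\mathcal X\times\mathbb R^j:\ |y|\le a(1+j^{-1}\log w(x))\}.$$
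Both are invariant under $\mathcal G$ and under $y\mapsto-y$, so both are centered. Apply the inequality of Nakamura and Tsuji, divide by $a^j$ and let $a\downarrow0$. With $w_j=(1+j^{-1}\log w)_+^j$, this gives
$$\int_Kw_j\,d\gamma\ge\gamma(K)\int w_j\,d\gamma.$$
Since $w_j\le w$ and $w_j\to w$, dominated convergence completes the proof. ∎

### 2.2 Near log-concavity of the MPCA scores

Take $\sigma=1$. Then $N$ times the sample covariance matrix of the $\mathrm{vec}(X_i)$ equals $WW^\top$, where $W$ is a $pq\times N$ standard Gaussian matrix. The MPCA criterion is linear in $WW^\top$. When $N<pq$, however, this matrix is singular and its law is not log-concave, so the Lemma does not apply to it.

In this subsection $k=p_uq_u$. Put
$$\zeta=C_0\sqrt{d\log n/n},\qquad \omega=n^{-2d}.$$
The absolute constant $C_0\ge1$ is chosen in Step 2 below, and the other constants in this subsection do not depend on it. We assume that $\zeta$ is below a sufficiently small absolute constant. In particular, $d\le\zeta^2n$ and $pq\le n^2$.

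**Proposition.** *Let $\hat S=(B\otimes A)^\top WW^\top(B\otimes A)$, where $A$ and $B$ are uniformly random orthonormal bases of the column spaces of $\hat A_u$ and $\hat B_u$. Then $\|\hat S-NI\|\le\zeta N$ with probability at least $1-\omega$. Moreover, for some $v\le2+C\zeta$, the law of $\hat S^\circ/\sqrt N$ is within total variation distance $3\omega$ of a law in $\mathcal L(v,O(p_u)\times O(q_u))$.*

*Proof.* The idea is that increasing the trace of $\hat S$ helps the selected subspace against every competitor. A small multiple of this direction is enough to repair the lack of convexity of the selection rule, so a curved change of the trace coordinate makes the law log-concave.

**Step 1: coordinates.** Let $\mathcal G=O(p)\times O(q)$ act on the rows of $W$ by Kronecker products. Let $P_0,Q_0$ be the coordinate projections of ranks $p_u,q_u$, and let $\Pi=Q\otimes P$ range over the orbit of $\Pi_0=Q_0\otimes P_0$. Fix $\beta>0$, and draw $g_\beta$ with Haar density proportional to $\exp(\beta\|\Pi_0g^{-1}W\|_F^2)$. If $\gamma$ is the law of $W$, then as in (2.2) the law of $g_\beta^{-1}W$ is
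$$\mu=e^{-V}\gamma,\qquad V=\log\int e^{\beta h_\Pi}\,d\Pi,\qquad h_\Pi=\|\Pi W\|_F^2-\|\Pi_0W\|_F^2.$$
The laws $\mu$ and $\gamma$ agree on $\mathcal G$-invariant events. All the bounds below are uniform in $\beta$.

Divide the pixels into the upper left $p_u\times q_u$ *core*, the lower right $(p-p_u)\times(q-q_u)$ *corner*, and the remaining $b$ *border* pixels. List the rows of $W$ in the order core, border, corner. Rotating $W$ on the right so that its core rows become $(S^{1/2},0)$ gives
$$WW^\top=LL^\top+RR^\top,\qquad L=\begin{pmatrix}S^{1/2}\\FS^{-1/2}\\Y\end{pmatrix},$$
where $R$ is $pq\times(N-k)$ and has zero core rows. Under $\gamma$, the matrix $S$ is Wishart with $N$ degrees of freedom. The matrices $FS^{-1/2}$, $Y$ and the other rows of $R$ are standard Gaussian, and all four are independent. The first $k$ columns of $WW^\top$ have the blocks $S$, $F$ and $YS^{1/2}$.

Since $V$ depends only on $WW^\top$, we regard $\gamma$ and $\mu$ as laws of $(S,F,Y,R)$. Write $S=sI+S^\circ$ and use the coordinates $z=(t,\xi)$, where
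$$t=\sqrt{k/(2N)}\,(s-N),\qquad \xi=\big(S^\circ/\sqrt{2N},\ F/\sqrt N,\ Y,\ R\big).$$
The density of $\gamma$ is $e^{-\Phi}$, where, with $N'=N-k-b-1\ge N-d$,
$$2\Phi=\mathrm{tr}\,S-N'\log\det S+\mathrm{tr}(FS^{-1}F^\top)+\|Y\|_F^2+\|R\|_F^2+\text{const}.$$

**Step 2: a region of high probability.** For a matrix $H$ with $pq$ rows, let $\|H\|_\diamond=\max|H^\top(y\otimes x)|$ over unit vectors $x\in\mathbb R^p$ and $y\in\mathbb R^q$. Blocks are padded with zero rows when this norm is applied. Define the compact convex sets
$$\mathcal C=\{\xi:\ \|S^\circ\|\le2\zeta N,\ \|F\|\le\zeta N,\ \|Y\|_\diamond\le2\zeta\sqrt N,\ \|R\|_F^2\le2pqN\},$$
$$\mathcal D=\{z:\ |s-N|\le\zeta N,\ \xi\in\mathcal C\}.$$
Put $u_0=\zeta\sqrt N/4$ and
$$u=\partial_t\Phi=\sqrt{N/(2k)}\,\big\{k-N'\,\mathrm{tr}\,S^{-1}-\|FS^{-1}\|_F^2\big\}.\tag{2.3}$$
For $\xi\in\mathcal C$ and $|s-N|\le2\zeta N$, expansion of $S^{-1}$ about $s^{-1}I$ gives
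$$u=\sqrt{kN/2}\,\{(s-N)/N+O(\zeta^2)\},\qquad \partial_tu=1+O(\zeta).\tag{2.4}$$
In particular, $u>u_0$ on the face $s=N(1+\zeta)$ of $\mathcal D$, and $u<-u_0$ on the opposite face.

We claim that there is a $\mathcal G$-invariant event $\Omega$, of probability at least $1-\omega$, on which
$$\|S-NI\|\le\zeta N,\qquad z\in\mathcal D,\qquad |u|<u_0/2.\tag{2.5}$$
Let $\Omega_1$ be the event that $\|W\|_F^2\le2pqN$ and that
$$|\mathrm{vec}(H)^\top(WW^\top-NI)\,\mathrm{vec}(H)|\le\zeta N$$
for all $p\times q$ matrices $H$ with $\|H\|_F=1$ and rank at most $2(p_u+q_u)$. The unit matrices of rank at most $r$ have an $a$-net of size at most $(9/a)^{(p+q+1)r}$ [6, Lemma 3.1]. Taking $a=n^{-4}$ and using the chi-squared tail bound gives $\gamma(\Omega_1^c)\le n^{Cd}e^{-\zeta^2N/32}$.

A matrix supported on the core and border has rank at most $p_u+q_u$. On $\Omega_1$, the form $WW^\top-NI$ therefore has norm at most $\zeta N$ on the span of these matrices and any one rank-one matrix. Hence $\|S-NI\|$, $\|F\|$ and $\|YS^{1/2}\|_\diamond$ are at most $\zeta N$, which gives the first two assertions in (2.5).

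Now put $a=u_0/8$. If $z\in\mathcal D$ and $u(z)\ge2a$, then (2.4) gives $\Phi(t-a,\xi)\le\Phi(t,\xi)-a^2$. Since $e^{-\Phi}$ integrates to one, the set of such $z$ has probability at most $e^{-a^2}$. The opposite shift treats $u\le-2a$. Thus
$$\gamma(z\in\mathcal D,\ |u|\ge u_0/4)\le2e^{-\zeta^2N/1024}.$$
The value of $u$ at $g^{-1}W$ depends on $g$ only through the first $p_u$ and $q_u$ columns of its two factors, which have at most $d$ entries in all. The matrices $S$ and $F^\top F$ are polynomials in these columns. On $\Omega_1$ we have $\|WW^\top\|\le2n^3$ and $\|S^{-1}\|\le1$, so $u$ is Lipschitz in them with constant $n^C$. A net with $n^{Cd}$ points therefore approximates all the values of $u$ within $1$. For large $C_0$, a union bound proves the claim with
$$\Omega=\Omega_1\cap\{|u(g^{-1}W)|<u_0/2\text{ for all }g\}.$$

**Step 3: curvature.** We work on $\mathcal D$. Primes denote derivatives along a direction $\dot z=(\dot t,\dot\xi)$, and
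$$\psi(\dot z)=|\dot\xi|^2+\dot t^2/\sqrt k.$$
Since $\|S/N-I\|\le3\zeta$ and $\|FS^{-1}\|\le2\zeta$,
$$\Phi''=\tfrac{N'}2\|S^{-1/2}\dot SS^{-1/2}\|_F^2+\|(\dot F-FS^{-1}\dot S)S^{-1/2}\|_F^2+\|\dot Y\|_F^2+\|\dot R\|_F^2\ge(1-C\zeta)|\dot z|^2.\tag{2.6}$$

The matrix $\dot sI/\sqrt N$ has operator norm $\sqrt{2/k}\,|\dot t|$ and Frobenius norm $\sqrt2\,|\dot t|$. The matrices $\dot S^\circ/\sqrt N$, $\dot F/\sqrt N$ and $\dot Y$ have Frobenius norm at most $\sqrt2\,|\dot\xi|$. A product of any two of these four matrices or their transposes, interleaved with factors of bounded operator norm, therefore has Frobenius norm $O(\psi(\dot z))$. Expanding $S^{\pm1/2}$ and $S^{-1}$ in powers of $S/N-I$, we obtain
$$\|L'L'^\top\|_F\le C\psi(\dot z),\qquad \|L''\|_F\le\frac{C\psi(\dot z)}{\sqrt N},\qquad \|(FS^{-1})''\|_F\le\frac{C\psi(\dot z)}{N}.\tag{2.7}$$

We next show that each of the functions $f=h_\Pi$ and $f=-u$ satisfies, throughout $\mathcal D$,
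$$\partial_tf\le-c_f,\qquad f''\ge-\theta c_f\,\psi(\dot z),\qquad \theta=C_1/\sqrt N,\tag{2.8}$$
for some number $c_f\ge0$ and an absolute constant $C_1$.

For $f=-u$, take $c_f=1/2$. The first inequality follows from (2.4). The second follows from (2.3) and (2.7), because $\mathrm{tr}\,S^{-1}$ is convex and
$$(\|FS^{-1}\|_F^2)''\ge-2\|FS^{-1}\|_F\|(FS^{-1})''\|_F\ge-C\sqrt k\,\psi(\dot z)/N.$$

For $f=h_\Pi$, put
$$\alpha_1=p_u-\mathrm{tr}(PP_0),\quad \alpha_2=q_u-\mathrm{tr}(QQ_0),\quad \rho=q_u\alpha_1+p_u\alpha_2,\quad \Delta=(Q-Q_0)\otimes(P-P_0).$$
Then $\|\Delta\|_F=2\sqrt{\alpha_1\alpha_2}\le\rho/\sqrt k$. The rank of $\Delta$ is at most $4k$, so $\|\Delta\|_*\le2\rho$. Since $\Delta$ has an orthonormal basis of eigenvectors of the form $y\otimes x$,
$$|\langle H_1,\Delta H_2\rangle|\le2\rho\|H_1\|_\diamond\|H_2\|_\diamond,\qquad \|\Delta H\|_F\le\rho\|H\|_\diamond/\sqrt k.\tag{2.9}$$
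Decompose
$$h_\Pi=\{\|(Q_0\otimes P)L\|_F^2-\mathrm{tr}\,S\}+\{\|(Q\otimes P_0)L\|_F^2-\mathrm{tr}\,S\}+\langle L,\Delta L\rangle+\|\Pi R\|_F^2.\tag{2.10}$$
The first two summands do not involve the corner rows. On the core and border rows,
$$LL^\top=\begin{pmatrix}S&F^\top\\F&FS^{-1}F^\top\end{pmatrix}.$$
In the positive semidefinite order, $FS^{-1}F^\top$ is jointly convex in $(S,F)$ and decreasing in $s$. The first two summands are therefore convex, and their $s$-derivatives are at most $-q_u\alpha_1$ and $-p_u\alpha_2$. The last summand is convex and does not depend on $s$.

For the third summand, let $L_0=(I_k,0,0)^\top$. Both $L/\sqrt N$ and $2\sqrt N\,\partial_sL$ are within $C\zeta$ of $L_0$ in the norm $\|\cdot\|_\diamond$. By (2.9),
$$\partial_s\langle L,\Delta L\rangle=\langle L_0,\Delta L_0\rangle+O(\zeta\rho)=\alpha_1\alpha_2+O(\zeta\rho).$$
Since $\alpha_1\le p_u$ and $\alpha_2\le q_u$, we have $\alpha_1\alpha_2\le\rho/2$. Hence $\partial_sh_\Pi\le-\rho/4$. By (2.7), (2.9) and (2.10),
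$$h_\Pi''\ge2\langle L'L'^\top,\Delta\rangle+2\langle\Delta L,L''\rangle\ge-C\rho\,\psi(\dot z)/\sqrt k.$$
This proves (2.8) with $c_f=(\rho/4)\sqrt{2N/k}$.

Taylor's formula and (2.8) now give, for all $z,z^*\in\mathcal D$,
$$f(z^*)\ge f(z)+\nabla f(z)\cdot(z^*-z)+\tfrac\theta2\,\partial_tf(z)\,\psi(z^*-z),\qquad \partial_tf(z)\le0.\tag{2.11}$$
These inequalities also hold for $f=V$. Indeed, consider the probability law of $\Pi$ with density proportional to $e^{\beta h_\Pi(z)}$. Under this law $\nabla V(z)$ is the mean of $\beta\nabla h_\Pi(z)$. By Jensen's inequality, $V(z^*)-V(z)$ is at least the mean of $\beta\{h_\Pi(z^*)-h_\Pi(z)\}$.

**Step 4: change of the trace coordinate.** Replace $t$ by
$$\tau=t+\theta\psi(z).$$
On $\mathcal D$ the Jacobian is $J=1+2\theta t/\sqrt k=1+O(\zeta)$. The map $z\mapsto(\tau,\xi)$ is thus injective, and we identify $\mathcal D$ with its image. For a smooth function $f$, let $\ell_{f,z}$ be its tangent affine function at $z$ *in the new coordinates*. Since $\psi$ is a quadratic form,
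$$\ell_{f,z}(z^*)=f(z)+\nabla f(z)\cdot(z^*-z)+\frac{\theta\,\partial_tf(z)}{J(z)}\,\psi(z^*-z),\tag{2.12}$$
where the right side is written in the old coordinates. As $0<J\le2$, comparison with (2.11) shows that $f\ge\ell_{f,z}$ on $\mathcal D$ for $f=V$ and $f=-u$, and for every $z\in\mathcal D$.

Let $\mathcal D_0=\{z\in\mathcal D:|u|\le u_0\}$, and put
$$f_0=\Phi+\log J-\tfrac12(1-C_2\zeta)|\xi|^2.$$
By (2.6), $f_0''\ge(C_2-C)\zeta|\dot z|^2$ on $\mathcal D$. At a point of $\mathcal D_0$ we have $\partial_tf_0=u+O(\theta)$, so the last term of (2.12) is at most $C\zeta|z^*-z|^2$. For a large absolute constant $C_2$, it follows that $f_0\ge\ell_{f_0,z}$ on $\mathcal D$ whenever $z\in\mathcal D_0$.

On the whole $(\tau,\xi)$-space define
$$\Psi=\sup_{z\in\mathcal D_0}\ell_{V+f_0,z},\qquad \tilde u=\inf_{z\in\mathcal D}\ell_{u,z}.$$
The function $\Psi$ is finite and convex, and equals $V+f_0$ on $\mathcal D_0$. The function $\tilde u$ is finite, concave and nondecreasing in $\tau$, and equals $u$ on $\mathcal D$. By the remark after (2.4),
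$$\mathcal D_0=\{\xi\in\mathcal C,\ |\tilde u|\le u_0\}.$$
Let $\tilde\mu$ be the finite measure with density $\exp\{-\Psi-\frac12(1-C_2\zeta)|\xi|^2\}$ on the compact convex set
$$\{\xi\in\mathcal C,\ \tilde u\ge-u_0,\ \tau\le\max\nolimits_{\mathcal D}\tau\}.$$
It is log-concave, and it coincides with $\mu$ on $\mathcal D_0$.

**Step 5: the added mass and the limit.** Put $\varphi(x)=\tilde\mu(\tilde u>x)$. The mass of $\tilde\mu$ outside $\mathcal D_0$ is $a=\varphi(u_0)$. Since (2.5) holds with $\mu$-probability at least $1-\omega$,
$$\varphi(-u_0/2)\ge1-\omega+a,\qquad \varphi(u_0/2)\le a+\omega.$$
The function $\varphi$ is log-concave by Prékopa's theorem. Hence $\varphi(u_0/2)^3\ge\varphi(-u_0/2)\varphi(u_0)^2$, and so
$$(a+\omega)^3\ge(1-\omega+a)a^2.$$
If $a\ge\omega$, this gives $7\omega\ge1-\omega$, which is false. Thus $a<\omega$. The laws of $S^\circ/\sqrt N$ under $\mu$ and under the normalized measure $\tilde\mu$ therefore differ by at most $2\omega$ in total variation.

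An element $g$ of the subgroup $O(p_u)\times O(q_u)$ acts by $L\mapsto gLg_c^\top$ and $R\mapsto gR$, where $g_c$ is its restriction to the core. This action is orthogonal on $\xi$ and preserves $t$, $\Phi$, $V$ and $\mathcal C$, so it preserves $\tilde\mu$. By Prékopa's theorem, the law of $S^\circ/\sqrt N$ under the normalized $\tilde\mu$ belongs to $\mathcal L(v,O(p_u)\times O(q_u))$, with $v=2/(1-C_2\zeta)$.

Finally, $\max_\Pi\|\Pi W\|_F^2$ is convex in $W$, hence differentiable almost everywhere, and every maximizer supplies the subgradient $2\Pi W$. On $\Omega$ the column space of $\Pi W$ is the range of $\Pi$. The maximizing $\Pi$ is thus almost surely unique on $\Omega$, and there $g_\beta$ converges in law to a uniform maximizer.

Let $\beta\to\infty$ along a subsequence on which both laws of $S^\circ/\sqrt N$ converge. Both families are tight, because $\mathcal C$ is compact and the law of $\|W\|_F$ under $\mu$ does not depend on $\beta$. Total variation distance is lower semicontinuous under weak convergence, and $\Omega^c$ contributes at most $\omega$ more. This proves the Proposition. ∎

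### 2.3 Proof of Theorem 1 and data-dependent ranks

*Proof of Theorem 1.* Take $\sigma=1$, and take the constant in $\varepsilon$ so large that the Proposition applies. Put $Z=\hat S^\circ/\sqrt N$, and let $k=p_0q_0$ again.

Let $P_1$ and $Q_1$ be the coordinate projections of ranks $p_0$ and $q_0$ in $\mathbb R^{p_u}$ and $\mathbb R^{q_u}$, and let $\pi=(I\otimes P_1+Q_1\otimes I)^\circ$. For $g=(g_1,g_2)\in O(p_u)\times O(q_u)$,
$$\langle Z,g\pi\rangle=\mathrm{tr}(Z_1g_1P_1g_1^\top)+\mathrm{tr}(Z_2g_2Q_1g_2^\top),$$
where $Z_1,Z_2$ are the partial traces of $Z$. Up to positive factors and multiples of the identity, these are the matrices diagonalized in the truncation step. By Ky Fan's principle, the maximizers select their leading eigenspaces. The maximizers form one orbit under left multiplication by orthogonal matrices commuting with $Z_1,Z_2$ and right multiplication by those commuting with $P_1,Q_1$. Truncation is therefore selection by a uniform maximizer $\hat g$.

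Let $Z_0$ be the traceless part of the retained $k\times k$ block of $\hat g^{-1}Z$. Up to orthogonal conjugation, $Z_0=\bar\kappa T$. By the Proposition and parts (b) and (a) of the Lemma, the law of $Z_0$ is within $3\omega$ of a law in $\mathcal L(v,O(p_0)\times O(q_0))$. The Kronecker products of orthogonal matrices span all $k\times k$ matrices, so this group fixes no nonzero traceless matrix. Part (c) gives
$$\mathrm P\big(Z_0\in(1-\zeta)K\big)\ge\mathrm P\big(\sqrt{v/2}\,G_k\in(1-\zeta)K\big)-3\omega.$$
With probability at least $1-\omega$ we have $\bar\kappa\ge1-\zeta$. On that event $Z_0\in(1-\zeta)K$ implies $T\in K$, because $K$ is convex and contains $0$. Since $\sqrt{v/2}/(1-\zeta)\le1+\varepsilon$ and $4\omega\le n^{-d}$, this proves (2.1). ∎

Part (a) of the following corollary allows any rule for choosing the working ranks, including SURE. Part (b) shows that the leading constant in (a) is exact.

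**Corollary.** *Assume the conditions of Theorem 1.*

*(a) Let $1\le\hat p_0\le p_u$ and $1\le\hat q_0\le q_u$ be arbitrary functions of the data, used as working ranks, and put $\hat k=\hat p_0\hat q_0$. For every $y>0$, with probability at least $1-3e^{-y}-n^{1-d}$,*
$$\sqrt N\,(\hat\kappa_1/\bar\kappa-1)\le2(1+\varepsilon)\Big(\sqrt{\hat k}+\sqrt{y+2\log\hat k}\Big).$$

*(b) Suppose that the ranks are nonrandom and that $d\log n=o(\min\{n,k^2\})$. Then, in probability, the empirical eigenvalue distribution of $T/\sqrt k$ converges to the semicircle law on $[-2,2]$, and its largest eigenvalue converges to $2$.*

*Proof.* We have $\mathrm E\lambda_{\max}(G_k)\le2\sqrt k$ by [10, Theorem II.11]. Gaussian concentration gives $\mathrm P(\lambda_{\max}(G_k)>2\sqrt k+x)\le e^{-x^2/4}$. Apply Theorem 1 with $x=2\sqrt{y+2\log k}$ and sum over the at most $n$ rank pairs. Since $\sum(p_0q_0)^{-2}<3$, this proves (a).

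For (b), take $\sigma=1$. For fixed bases $A,B$ with $p_0$ and $q_0$ columns, let $s_j$ be the singular values of $(B\otimes A)^\top W$, and put $x_j=2(s_j-\sqrt N)/\sqrt k$. As $k\to\infty$ and $k/N\to0$, the theorem of Bai and Yin [3] says that the empirical law of the $\sqrt{N/k}\,(s_j^2/N-1)$ tends to the semicircle law. The same then holds for the $x_j$.

If $\phi$ is bounded and 1-Lipschitz, then $k^{-1}\sum_j\phi(x_j)$ is $(2/k)$-Lipschitz in $W$. It deviates from its mean by more than $x$ with probability at most $2e^{-k^2x^2/8}$. A net of $n^{Cd}$ pairs $(A,B)$, as in Step 2, makes the convergence uniform, so it holds at the fitted pair. There $\sqrt{N/k}\,(\hat\kappa_j-1)=(1+O(\zeta))x_j$ on $\Omega$. The same net and the chi-squared tail bound give
$$\sqrt{N/k}\,|\bar\kappa-1|=O_P\big(\sqrt{d\log n}/k\big)=o_P(1).$$
This proves the semicircle limit, which bounds the largest eigenvalue from below. Part (a) gives the matching upper bound. ∎

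For example, part (b) applies when $p=q$, all ranks are of order $p^{1/2}$, and $n$ is of order $p^{7/4}$. The sample is then much smaller than the number of pixels. The uniform bound of Section 1.3 has order $p^{3/4}$, whereas $\lambda_{\max}(T)\sim2\sqrt k$ has order $p^{1/2}$.

## 3 Images with a signal and over-specified ranks

For noise images all the fitted directions are equivalent, and this forces a common inflation. A signal removes the symmetry.

Assume (1.1) with $U$ Gaussian and with $\mathrm E(UU^\top)$ and $\mathrm E(U^\top U)$ nonsingular, so that $(p_0^*,q_0^*)$ is the minimal rank pair. Let $r$ be the rank of $\mathrm{Cov}(\mathrm{vec}(U))$. In the hybrid model of [9], $r$ is the number of spikes if the inner noise variance $c$ is zero, and $r=p_0^*q_0^*$ if $c>0$. We fit plain MPCA with $p_0\ge p_0^*$, $q_0\ge q_0^*$ and $k=p_0q_0>r$. The last $k-r$ eigenvalues at the second stage represent noise. Their number is the sum of
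$$k_1=p_0^*q_0^*-r,\quad k_2=(p_0-p_0^*)q_0^*,\quad k_3=p_0^*(q_0-q_0^*),\quad k_4=(p_0-p_0^*)(q_0-q_0^*).$$
Partition matrices of size $k-r$ accordingly, omitting empty blocks. Let $G_*$ be a GOE matrix of this size in which each diagonal block has been replaced by its traceless part.

**Theorem 2.** *(a) For fixed $p,q$ and $n\to\infty$, the vector $\sqrt n(\hat\kappa_j/\sigma^2-1)_{j>r}$ converges in law to the ordered eigenvalues of a random matrix $D+\Xi$. Here $D=\mathrm{diag}(m_1I_{k_1},\dots,m_4I_{k_4})$ with random scalars $m_i$, the diagonal blocks of $\Xi$ are traceless, and*
$$\mathrm P(\Xi\in K)\ge\mathrm P(G_*\in K)\quad\text{for every acceptance region }K.$$

*(b) Suppose that $p_0>p_0^*$ and $k_1+k_3>0$. If $p\to\infty$ in this limit law, with the other dimensions fixed, then $\|(D+\Xi)^\circ\|\to\infty$ in probability.*

*(c) Suppose that $(p_0,q_0)=(p_0^*+1,q_0^*)$. In the limit law keep $q_0^*$ fixed, and let $k_1\to\infty$ with*
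$$\frac{4(p-p_0^*)}{q_0^*k_1}\to\vartheta^2,\qquad 0<\vartheta<\infty.$$
*Then the $q_0^*$ largest eigenvalues of $(D+\Xi)^\circ/\sqrt{k_1}$ converge in probability to $2$ if $\vartheta\le1$, and to $\vartheta+1/\vartheta>2$ if $\vartheta>1$.*

*Proof.* Take $\sigma=1$. Let $\Sigma$ and $\hat\Sigma$ be the population and sample covariance matrices of $\mathrm{vec}(X)$. Let $\Gamma$ be the range of $\Sigma-I$, with projection $P_\Gamma$. By the central limit theorem and Skorokhod's representation, we may assume that $Z_n=\sqrt n(\hat\Sigma-\Sigma)\to Z$ almost surely. The compression of $Z$ to $\Gamma^\perp$ is a GOE matrix.

The fitted projection $\hat\Pi_n$ maximizes $\mathrm{tr}(\Sigma\Pi)+n^{-1/2}\mathrm{tr}(Z_n\Pi)$ over $\Pi=Q\otimes P$. The first term is maximal exactly when $\Pi\succeq P_\Gamma$. By the nonsingularity assumption, this means that
$$P=P_A+P',\qquad Q=P_B+Q',$$
where $P'$ and $Q'$ are projections orthogonal to $P_A$ and $P_B$. Call this set of projections $\mathcal M$. Every limit point of $\hat\Pi_n$ lies in $\mathcal M$, and $\mathrm{tr}(Z_n\hat\Pi_n)\ge\mathrm{tr}(Z_n\Pi)$ for all $\Pi\in\mathcal M$. Hence $\hat\Pi_n$ converges to the maximizer $\hat\Pi$ of $\mathrm{tr}(Z\Pi)$ on $\mathcal M$. This maximizer is almost surely unique, since a support function is differentiable almost everywhere.

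For large $n$, the compression of $\Sigma-I$ to the range of $\hat\Pi_n$ has rank $r$, with nonzero eigenvalues bounded away from zero. Its kernel converges to the range of $\hat\Pi-P_\Gamma$. By first-order eigenvalue perturbation, the numbers $\sqrt n(\hat\kappa_j-1)$, $j>r$, converge to the eigenvalues of $Z$ compressed to that range.

Split $\mathbb R^p$ and $\mathbb R^q$ along the spans of $A$ and $B$. This splits $\Gamma^\perp$ into four subspaces, on which
$$\Pi-P_\Gamma=I\oplus(I\otimes P')\oplus(Q'\otimes I)\oplus(Q'\otimes P'),\qquad\Pi\in\mathcal M.$$
These matrices form one orbit under conjugation by the group of all matrices
$$o_1\oplus(o_2\otimes g_1)\oplus(g_2\otimes o_3)\oplus\{\pm(g_2\otimes g_1)\}$$
with orthogonal factors. Fix a point $\pi$ of the orbit and take a uniform maximizer $\hat g$. Write the compression of $\hat g^{-1}Z$ to the range of $\pi$ as $D+\Xi$, with $D$ its block-scalar part.

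The stabilizer of $\pi$ can change the sign of each block separately. On each retained block its elements span the full matrix algebra. The only matrices on the range of $\pi$ that it fixes are therefore block-scalar. Parts (b), (a) and (c) of the Lemma, with $v=2$, now prove assertion (a).

For (b), blocks 1 and 3 lie in the space $\mathbb R^q\otimes\mathrm{span}(A)$, whose dimension is fixed. So $\lambda_{\min}(D+\Xi)$ is bounded above in probability. On the other hand, fix $Q'$ and optimize $P'$. Up to an $O_P(1)$ term, $\mathrm{tr}(D+\Xi)$ is then at least $\sqrt{q_0}$ times the sum of the top $p_0-p_0^*$ eigenvalues of a GOE matrix of size $p-p_0^*$. Hence $\lambda_{\max}(D+\Xi)\to\infty$, which proves (b).

In (c), $Q'=0$ and $P'=xx^\top$. The vector $x$ is the top eigenvector of the partial trace of $Z$ on $\mathrm{span}(B)\otimes\mathrm{span}(A)^\perp$. This partial trace is $\sqrt{q_0^*}$ times a GOE matrix of size $p-p_0^*$. Its top eigenvalue is $q_0^*m_2$, so $m_2/\sqrt{k_1}\to\vartheta$.

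For each fixed $x$, all components of the retained matrix that are orthogonal to the identity on block 2 are independent of this partial trace. Consequently $D+\Xi$ has the law of a GOE matrix whose second block mean has been replaced by an independent copy of $m_2$. Up to $o_P(1)$ in operator norm, $(D+\Xi)^\circ/\sqrt{k_1}$ is thus a normalized GOE matrix plus $\vartheta$ times a fixed projection of rank $q_0^*$. By [7, Theorem 2.1], the $q_0^*$ largest eigenvalues of such a matrix tend to $\vartheta+1/\vartheta$ if $\vartheta>1$, and to $2$ otherwise. ∎

Block 2 is spanned by images $xy^\top$ in which $y$ is a genuine direction and $x$ has been fitted to noise. These images have no excess population variance. Yet by (c), a single surplus direction can turn them into $q_0^*$ apparent components. This does not contradict the consistency results of [9], under which the selected MPCA ranks are asymptotically correct.

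## 4 Discussion

The effect of the first stage of 2SDR on the second is governed by symmetry. Directions that are equivalent under the symmetries of the model are inflated by a common amount, and the fluctuations about that amount are no larger than without selection. For noise images there is one class of directions, so dividing by the mean eigenvalue removes the bias. With a signal and surplus ranks there are up to four classes, and their unequal inflations can look like principal components.

The Lemma is not specific to matrices. For white Gaussian noise arrays of any order and fixed size, including 3D volumes, the limiting MPCA criterion is linear in a GOE matrix. Applying the Lemma to a product of several orthogonal groups shows that the weak limit $T_\infty$ of (1.2) satisfies $\mathrm P(T_\infty\in K)\ge\mathrm P(G_k\in K)$.

Our results assume white Gaussian noise and a global maximizer, whereas Ye's alternating algorithm may stop at a local one. We have not evaluated the constant in Theorem 1, so it gives no numerical guarantee for the datasets in [9]. Theorem 2 takes $n\to\infty$ before the dimensions grow. We also leave open the range $n\lesssim d\log n$. It includes the case where $p_0q_0$ is comparable to $n$, in which the natural comparison would be with a Wishart matrix.
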